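# Calibrated Prediction without Overlap: Optimal Rates with Unknown Features and Unknown Importance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrating a model on an unlabeled domain can require two corrections: an encoder that carries target examples into the source feature space, and importance weights for the shift that remains. However, the two are confounded, since weights can compensate for a wrong encoder. We show that they can be separated for typical source distributions, and determine the cost. We model the density of the $d$-dimensional source features as a random function of smoothness $\beta$. The weights are bounded but otherwise arbitrary, the encoder is one of $e^H$ candidates with bounded weights, and the shift may share $B$ nats of information with the source density. For $\beta<d/2$ and sufficient source data, the optimal excess Brier score from $m$ unlabeled target examples is
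$$\min\big\{1,\ (H/m)^{1-2\beta/d}\,(H+B)^{2\beta/d}\big\}$$
up to logarithmic factors. For $\beta>d/2$, calibration is impossible even with two candidates and unlimited data. Our algorithm achieves the optimal rate by correlating the fine-scale fluctuations of the two domains.

## 1 Introduction

Confidence estimates matter most when a model meets unfamiliar data, which is also when labels for checking them are scarce. Park et al. (2020) proposed to calibrate a classifier in this situation using importance weights estimated by a source-discriminator. Their bound on the calibration error requires the source distribution to cover the target distribution, which is implausible for a shift such as MNIST to SVHN. They therefore first learn features under which the domains are hard to distinguish, and then compute weights in feature space. They present this step as a heuristic.

The obstacle to a guarantee is basic. Suppose that some unknown encoder maps the target to a reweighted copy of the source. Every other encoder whose image is covered by the source also maps the target to a reweighted copy of the source. These explanations fit the data equally well, and may assign opposite labels. Leaving out the weights does not help, since distribution matching can then prefer an encoder that distorts the features in order to undo the reweighting.

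We ask when this ambiguity can be resolved, and with how much data. The key observation is that a wrong explanation needs very special weights. They must erase the small fluctuations of the source density at the true locations, and redraw them at the wrong ones. At resolution $1/R$, a density of smoothness $\beta$ has about $R^d$ fluctuations of size $R^{-\beta}$. Arbitrary weights can hide each one, but their combined signal-to-noise ratio is $R^{d-2\beta}$. When $\beta<d/2$, hiding all of them requires unbounded information about the source density.

We turn this observation into a minimax theory. We assume neither overlap in the input space, nor a model for the weights, nor invertible encoders, nor independence between the shift and the source. With $\theta=2\beta/d<1$, the number of target examples needed for excess Brier score $\epsilon$ is
$$m\approx H\,(H+B)^{\theta/(1-\theta)}\,\epsilon^{-1/(1-\theta)}.$$
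For example, if $\beta=1$ and $d=100$, then the dependence on $\epsilon$ is about $\epsilon^{-1.02}$, and the information in the shift costs a factor of about $B^{0.02}$.

Our contributions are: (i) a finite-sample bound for recovering the encoder under unknown weights (Section 4), (ii) a calibration algorithm based on this bound (Section 5), and (iii) a lower bound that matches it jointly in $m$, $H$ and $B$, together with impossibility for $\beta>d/2$ (Section 6).

## 2 Related Work

**Calibration.** Importance-weighted calibration was also studied by Pampari and Ermon (2020) and Gupta et al. (2020). Kim et al. (2022) use multicalibration to handle a class of weights, and Adil and Błasiok (2025) give end-to-end bounds for estimating target means. These guarantees rely on overlap and on knowing or modeling the weights. Jiao et al. (2026) analyze weighting in a learned feature space. They assume bounded weights in the input space, so source labels suffice to learn the features.

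**Domain adaptation.** Indistinguishable features are usually learned adversarially (Ganin et al., 2016). Like Tzeng et al. (2017), we freeze the source features and learn a target encoder. Zhao et al. (2019) and Johansson et al. (2019) show that alignment can fail, and Wu et al. (2019) relax it to a bound on the weights. Identifiability is known under further structure, such as linear maps (Gulrajani and Hashimoto, 2022; Timilsina et al., 2024), several source domains (Kong et al., 2022), or an aligned example (Shrestha et al., 2026).

**Unsupervised translation.** The closest work is that of Goldwasser et al. (2023), to whom we owe the idea that shared randomness can identify a map between unpaired samples. In their "common nonsense" model, a random fraction $\alpha$ of texts is deleted from two languages. They learn an injective translator from a class $\Theta$ with error $O(\log|\Theta|/(\alpha\min\{m,|T|\}))$, where $T$ is the set of texts being translated, and they prove a matching lower bound. There, a single impossible text refutes a translator, and the languages are fixed before the deletions. In our setting no point is impossible, the useful signal is far smaller than the unknown weights, and the shift can depend on the randomness.

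We also borrow the principle of independent mechanisms (Janzing and Schölkopf, 2010), the use of mutual information to control adaptive choices (Russo and Zou, 2016), and the use of whitened spectra in image registration (Kuglin and Hines, 1975).

## 3 Problem Formulation

**Calibrated prediction.** Let $\mathbf y$ be the one-hot encoding of a label, let $q$ be the target distribution, and let $\hat f$ be a forecaster. Park et al. (2020) minimize a combination of calibration error and sharpness that equals the Brier score. Its excess over the minimum is
$$\mathcal E(\hat f)=\mathbb E_q\|\hat f(x)-\mathbb E[\mathbf y\mid x]\|^2 .$$
By Jensen's inequality, $\mathcal E(\hat f)$ bounds the calibration error $\mathbb E_q\|\hat f(x)-\mathbb E[\mathbf y\mid\hat f(x)]\|^2$. Likewise, for any given classifier $f$, the population ECE of the confidence $\hat f(x)_{f(x)}$ is at most $\sqrt{\mathcal E(\hat f)}$ for any binning.

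**Source distribution.** Source features $z$ lie in the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. They have density $\mu$, and $\eta(z)=\mathbb E[\mathbf y\mid z]$. We write $|\cdot|$ for the sup-norm on frequencies and for the sup-distance to $0$ on the torus.

Let $e_k(z)=e^{2\pi i k\cdot z}$, and consider the Gaussian field
$$G=\sum_{k\in\mathbb Z^d\setminus\{0\}}c_k\xi_ke_k,\qquad c_k=c_{-k}\asymp|k|^{-\beta-d/2},\quad\beta>0.$$
The $\xi_k$ are standard complex Gaussians, independent except that $\xi_{-k}=\overline{\xi_k}$. Matérn fields have this spectral decay. Let $\gamma$ be the law of $1+G$. We draw $\mu=1+G$ from any distribution $\Pi$ such that
$$\tfrac12\le\mu\le2\quad\Pi\text{-a.s.},\qquad d\Pi/d\gamma\le1/p_0$$
for some $p_0>0$. For instance, $\Pi$ can be $\gamma$ conditioned on a small sup-norm ball around any continuous density with values in $(\frac12,2)$. Thus, our results are a smoothed analysis.

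**Calibrated prediction with an unknown encoder.** Target examples lie in an arbitrary space $\mathcal X$, which need not meet the source domain. A *shift* $\mathsf s=(q_0,\psi^*)$ consists of a distribution $q_0$ on $\mathcal X$ and an encoder $\psi^*:\mathcal X\to\mathbb T^d$. It determines the target by
$$q(dx)=\frac{\mu(\psi^*(x))\,q_0(dx)}{Z},\qquad\mathbb E[\mathbf y\mid x]=\eta(\psi^*(x)),$$
where $Z\in[\frac12,2]$ is the normalizing constant. Note that $q_0/4\le q\le4q_0$.

The second equation is covariate shift in feature space. The first is no restriction, since we can always take $q_0\propto q/(\mu\circ\psi^*)$. The distribution $q_0$ contains both the reweighting and all nuisance variation, such as image style.

An encoder $\psi$ *has weights bounded by $U\ge1$* if it pushes $q_0$ forward to a density at most $U$. For $\psi^*$, the importance weights in feature space are then at most $2U$.

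The shift is unknown, and may be chosen after $\mu$ by any randomized rule with mutual information
$$I(\mathsf s;\mu)\le B.$$
A shift fixed in advance has $B=0$. An adversary who inspects $k$ source examples of its own has $B\le k\log2$. An adversary who knows $\mu$ exactly and chooses from a fixed list of $N$ shifts has $B\le\log N$.

Given $(\mu,\mathsf s)$, the learner receives $n$ source examples and $m\ge3$ unlabeled target examples, all independent. Constants $c,C>0$ depend only on $d,\beta,p_0$ and the constants in the decay of $c_k$.

## 4 Upper Bound on the Encoding Error

We score an encoder by how well it lines up the target sample with one frequency band of the source sample. We show that a wrong encoder loses score in proportion to its error, and that the random fluctuations cannot make up this loss.

### 4.1 Assumptions

Fix an integer $R\ge2$, and let $M=R^d$, $\sigma=R^{-\beta}$ and $L=\log(mR)$. We assume that
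$$n\ge M/\sigma^2,\qquad\sigma\sqrt L\le c_0$$
for a sufficiently small constant $c_0$.

Let $\Psi$ be a finite class of encoders, and let $H\ge\max\{1,\log|\Psi|\}$. We assume that $\psi^*$ has weights bounded by $U$, and that some $\psi^\circ\in\Psi$ satisfies $\sup_x|\psi^\circ(x)-\psi^*(x)|\le\tau/R$ with $0\le\tau\le1$. We consider two cases.

- **Case (a).** Every encoder in $\Psi$ has weights bounded by $U$. We set $\lambda=0$.
- **Case (b).** The class $\Psi$ is arbitrary, and $m\ge C_0ML$ for a sufficiently large constant $C_0$. We set $\lambda=2$.

We use the following standard inequalities.

- *Bernstein.* An average of $N$ i.i.d. variables, with variance at most $V$ and absolute value at most $b$, is within $C(\sqrt{Vt/N}+bt/N)$ of its mean with probability $1-2e^{-t}$.
- *Hanson–Wright* (Rudelson and Vershynin, 2013). For a standard Gaussian vector $\zeta$, we have $|\zeta^\top A\zeta-\operatorname{tr}A|\le C(\|A\|_F\sqrt t+\|A\|_{op}t)$ with probability $1-2e^{-t}$.
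- *Donsker–Varadhan.* $\mathbb E_PY\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Y$.
- *Bernstein's derivative inequality.* A trigonometric polynomial $g$ of degree at most $2R$ satisfies $\|\partial_jg\|_\infty\le4\pi R\|g\|_\infty$.

### 4.2 Band-Pass Scores

Let $S=\{k:R<|k|\le2R\}$ and $K_S=\sum_{k\in S}e_k$. From the source features $z_1,\dots,z_n$, we form
$$a(z)=\frac1n\sum_{i=1}^nK_S(z-z_i).$$
This is an unbiased estimate of $G_S=\sum_{k\in S}c_k\xi_ke_k$.

Partition the torus into $M$ cubes $b$ of side $1/R$. Let $\hat q$ be the empirical target distribution, and let $\kappa=8\cdot3^dU$. We choose $\hat\psi\in\Psi$ to maximize
$$\mathrm{Score}(\psi)=\hat q[a\circ\psi]-\lambda\sum_b\Big(\hat q(\psi^{-1}b)-\frac\kappa M\Big)_+ .\tag{1}$$
The penalty prevents an encoder from collapsing the target onto the peaks of $a$.

We measure displacement by $\rho(z)=\min\{1,R|z|\}$. The next lemma is a Plancherel–Pólya inequality.

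**Lemma 1.** *Let $g$ be a trigonometric polynomial of degree at most $2R$. Then $|g(z)-g(z')|\le C\|g\|_\infty\rho(z-z')$. Moreover, suppose that $\psi$ and $\psi'$ both push a measure $\nu$ forward to measures with mass at most $K/M$ on each cube. Then*
$$\int|g\circ\psi|^2d\nu\le CK\|g\|_2^2,\qquad\int|g\circ\psi-g\circ\psi'|\,d\nu\le C\|g\|_2\Big(K\int\rho(\psi-\psi')^2d\nu\Big)^{1/2}.$$

*Proof.* Let $g^\sharp(z)=\sup_{|u-z|\le1/R}\big(|g(u)|+\|\nabla g(u)\|_1/R\big)$. Considering $|z-z'|\le1/R$ and $|z-z'|>1/R$ separately gives
$$|g(z)-g(z')|\le\rho(z-z')\big(g^\sharp(z)+g^\sharp(z')\big).$$
The first claim follows from the derivative inequality.

Next, the rescaled Sobolev embedding on the tripled cube $3b$ gives
$$\sup_b(g^\sharp)^2\le CM\sum_{\|\iota\|_1\le d+1}R^{-2\|\iota\|_1}\int_{3b}|\partial^\iota g|^2.$$
Summing over cubes and using Parseval's identity yields $\sum_b\sup_b(g^\sharp)^2\le CM\|g\|_2^2$. Hence $\int(g^\sharp\circ\psi)^2d\nu\le CK\|g\|_2^2$, and likewise for $\psi'$. The remaining claims follow by Cauchy–Schwarz. ∎

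**Lemma 2.** *For all $z$, we have $\sum_{k\in S}c_k^2(1-\cos2\pi k\cdot z)\asymp\sigma^2\rho(z)^2$.*

*Proof.* On $S$ we have $c_k^2\asymp\sigma^2/M$, and $|S|\le5^dM$. The upper bound follows from $1-\cos u\le\min\{2,u^2/2\}$.

For the lower bound, keep only the $M$ frequencies in $(R,2R]^d$. With $u=|z|$, the average of $e_k(z)$ over these frequencies has modulus at most $F=|\sin(\pi Ru)|/(R\sin\pi u)$. If $Ru\le\frac12$, then
$$1-F^2=\frac2{R^2}\sum_{i,j=1}^R\sin^2(\pi(i-j)u)\ge cR^2u^2.$$
Otherwise, $F\le1/(R\sin\frac\pi{2R})\le1/\sqrt2$. In both cases, $1-F\ge c\rho(z)^2$. ∎

We also need the sup-norm bounds
$$\|G_S\|_\infty,\ \|a\|_\infty\le C\sigma\sqrt L\le\tfrac12,\tag{2}$$
which hold with probability $1-C/m$. Indeed, by the derivative inequality it suffices to check a grid of $CM$ points. Under $\gamma$, each $G_S(z)$ is Gaussian with variance at most $C\sigma^2$, and passing to $\Pi$ multiplies the failure probability by at most $1/p_0$. Given $\mu$, each $a(z)$ averages terms bounded by $|S|$ with variance at most $2|S|$. Its deviation is therefore at most $C(\sqrt{ML/n}+ML/n)\le C\sigma\sqrt L$.

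### 4.3 Collapsing Encoders

Fix $\psi\in\Psi$. Call a cube $b$ *overloaded* if $q_0(\psi^{-1}b)>32\kappa/M$. Let $O\subseteq\mathcal X$ be the preimage of the overloaded cubes, and let $N=\mathcal X\setminus O$. Define
$$r(\psi)=\int_N\rho(\psi-\psi^*)^2dq_0,\qquad D=a\circ\psi-a\circ\psi^*.$$
The sets $O,N$ and the number $r(\psi)$ depend only on $\psi$ and the shift. Lemma 1 applies to the pair $(\psi,\psi^*)$ with $K=CU$, for the restriction of either $q_0$ or $q$ to $N$.

Let $t=H+L$. We claim that, outside an event of probability $C/m$, every $\psi\in\Psi$ satisfies
$$\mathrm{Score}(\psi)-\hat q[a\circ\psi^*]\le\hat q[D1_N]-\frac{q_0(O)}{16}+\frac tm,\tag{3}$$
and that $\psi^\circ$ has $O=\emptyset$ and pays no penalty. In case (a) this is immediate.

In case (b), there are at most $Mq_0(O)/(32\kappa)$ overloaded cubes. The penalty is therefore at least $2\hat q(O)-q_0(O)/16$. By (2), we have $\hat q[D1_O]\le\hat q(O)$. The Chernoff bound gives
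$$\hat q(O)\ge q(O)/2-t/m\ge q_0(O)/8-t/m$$
with probability $1-e^{-t}$. A union bound over $\Psi$ proves (3).

Finally, $\psi^\circ$ is within $1/R$ of $\psi^*$. It thus gives each cube $q_0$-mass at most $3^dU/M$, and $q$-mass at most $\kappa/(2M)$. It pays a penalty with probability at most $Me^{-m\kappa/(6M)}\le1/m$.

It remains to study $\hat q[D1_N]=T_{\rm pop}+T_{\rm src}+T_{\rm tgt}$, where
$$T_{\rm pop}=\int_N(G_S\circ\psi-G_S\circ\psi^*)\,dq,\qquad T_{\rm src}=\int_ND\,dq-T_{\rm pop},\qquad T_{\rm tgt}=(\hat q-q)[D1_N].$$

### 4.4 Fluctuations of the Source Density

Let $\mu'=\mu-G_S$. On the event (2), we have $\|\mu'\|_\infty\le3$, so $T_{\rm pop}=(V_1+V_2)/Z$, where
$$V_1=1\{\|\mu'\|_\infty\le3\}\int_N(G_S\circ\psi-G_S\circ\psi^*)\,(\mu'\circ\psi^*)\,dq_0,$$
$$V_2=\int_N(G_S\circ\psi-G_S\circ\psi^*)\,(G_S\circ\psi^*)\,dq_0 .$$

**A fixed shift.** First, fix the shift and draw $\mu$ from $\gamma$. Write $G_S=\sum_j\tilde c_j\zeta_jg_j$, where the $g_j$ are the real orthonormal sines and cosines of the band, the $\zeta_j$ are independent standard Gaussians, and $\tilde c_j^2\asymp\sigma^2/M$.

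The second inequality of Lemma 1 and duality show that every bounded function $v$ on $\mathcal X$ satisfies
$$\sum_j\Big(\int_N(g_j\circ\psi-g_j\circ\psi^*)\,v\,dq_0\Big)^2\le CU\|v\|_\infty^2\,r(\psi).\tag{4}$$
The function $\mu'$ is independent of $G_S$. Thus, given $\mu'$, the variable $V_1$ is a centered Gaussian with variance at most $C\sigma^2Ur(\psi)/M$.

Next, $V_2=\zeta^\top A\zeta$, where
$$A_{jl}=\tilde c_j\tilde c_l\int_N(g_j\circ\psi-g_j\circ\psi^*)\,(g_l\circ\psi^*)\,dq_0.$$
Its mean is $-\int_N\sum_{k\in S}c_k^2\big(1-\cos2\pi k\cdot(\psi-\psi^*)\big)dq_0$. By Lemma 2,
$$-C\sigma^2r(\psi)\le\mathbb E_\gamma V_2\le-c_1\sigma^2r(\psi)\tag{5}$$
for a constant $c_1>0$. This negative drift is the signal, and it is present whatever the weights are.

Applying (4) with $v=g_l\circ\psi^*$ and summing over $l$ gives $\|A\|_F^2\le C\sigma^4Ur(\psi)/M$. The first inequality of Lemma 1 and Cauchy–Schwarz give $\|A\|_{op}\le C\sigma^2U/M$.

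Set $\varepsilon=c_1/16$. By the Gaussian tail bound and Hanson–Wright, for every $u>0$, with probability $1-4e^{-u}$,
$$|V_1|+|V_2-\mathbb E_\gamma V_2|\le C\sigma\sqrt{\frac{Ur(\psi)u}M}+\frac{CUu}M\le\varepsilon\sigma^2r(\psi)+\frac{C_1Uu}M.$$

**A dependent shift.** Let $Y=Y(\mathsf s,\mu)\ge0$ be the least number such that
$$|V_1|+|V_2-\mathbb E_\gamma V_2|\le\varepsilon\sigma^2r(\psi)+C_1UY/M\qquad\text{for all }\psi\in\Psi.\tag{6}$$
For each fixed shift, we have shown that $\gamma(Y>u)\le4e^{H-u}$. Hence $\mathbb E_\gamma e^{Y/2}\le5e^H$.

The true joint law of $(\mathsf s,\mu)$ satisfies
$$\mathrm{KL}(P_{\mathsf s,\mu}\,\|\,P_{\mathsf s}\otimes\gamma)=I(\mathsf s;\mu)+\mathrm{KL}(\Pi\|\gamma)\le B+\log(1/p_0).$$
The Donsker–Varadhan inequality now gives
$$\mathbb EY\le C(H+B).\tag{7}$$

### 4.5 Sampling Error

We now condition on $(\mu,\mathsf s)$. The samples are then i.i.d., so their errors do not involve $B$. This separation is what produces the optimal dependence on $B$.

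The term $T_{\rm src}$ is the centered empirical average, over the source sample, of
$$F(z)=\int_N\big(K_S(\psi(x)-z)-K_S(\psi^*(x)-z)\big)\,dq(x).$$
Its spectrum lies in $S$, and $\int Fg=\int_N(g\circ\psi-g\circ\psi^*)\,dq$ for every $g$ with spectrum in $S$. Lemma 1 therefore gives $\|F\|_2^2\le CUr(\psi)$.

The kernel $K_S$ is a difference of two products of Dirichlet kernels, each factor bounded by $C\min\{R,1/|u|\}$ at $u$. Hence
$$\|F\|_\infty\le\frac{CU}M\sup_z\sum_b\sup_{u\in b}|K_S(u-z)|\le CU\log^dR.$$
We apply Bernstein's inequality, and use $\mu\le2$, $n\sigma^2\ge M$ and $\sigma^2\log^dR\le C$:
$$|T_{\rm src}|\le C\sqrt{\frac{Ur(\psi)t}n}+\frac{CUt\log^dR}n\le\varepsilon\sigma^2r(\psi)+\frac{CUt}M.\tag{8}$$

For $T_{\rm tgt}$, condition also on a source sample satisfying (2). Then $|D|\le1$, and Lemma 1 gives $\int_ND^2dq\le C\sigma^2Lr(\psi)$. By Bernstein's inequality,
$$|T_{\rm tgt}|\le\varepsilon\sigma^2r(\psi)+\frac{CLt}m.\tag{9}$$
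A union bound makes (8) and (9) hold for all $\psi\in\Psi$ outside an event of probability $C/m$.

### 4.6 Main Result

Let $\Gamma=C\big(U(Y+t)/M+Lt/m\big)$. We combine (3), (5), (6), (8) and (9), using $Z\in[\frac12,2]$. With probability $1-C/m$, every $\psi\in\Psi$ satisfies
$$\mathrm{Score}(\psi)-\hat q[a\circ\psi^*]\le-\frac{c_1}4\sigma^2r(\psi)-\frac{q_0(O)}{16}+\Gamma\le-c\sigma^2\int\rho(\psi-\psi^*)^2dq_0+\Gamma.$$
The encoder $\psi^\circ$ pays no penalty, and has $N=\mathcal X$ and $r(\psi^\circ)\le\tau^2$. The same estimates therefore give
$$\mathrm{Score}(\psi^\circ)-\hat q[a\circ\psi^*]\ge-C\sigma^2\tau^2-\Gamma.$$
Since $\hat\psi$ scores at least as well as $\psi^\circ$, we obtain $\int\rho(\hat\psi-\psi^*)^2dq_0\le C(\tau^2+\Gamma/\sigma^2)$. Taking expectations with (7), and using $|z|\le\rho(z)\le1$ and $q\le4q_0$, proves the following.

**Theorem 1.** *Under the assumptions of Section 4.1, in either case, the maximizer of (1) satisfies*
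$$\mathbb E\int|\hat\psi-\psi^*|^2dq\le C\left[\tau^2+R^{2\beta}\left(\frac{U(H+B+L)}{R^d}+\frac{L(H+L)}m\right)\right].$$

The first fraction accounts for the weights imitating the source density, and the second for the finite target sample. A finer band is harder to imitate, but also harder to observe.

## 5 Algorithm

Our algorithm has three steps: (i) train and calibrate any forecaster $f_0$ on the source features, (ii) compute $\hat\psi$ by maximizing (1), and (iii) output $\hat f=f_0\circ\hat\psi$. The importance weights are never estimated.

Suppose that $f_0$ is $\Lambda$-Lipschitz, and let $\mathcal E_{\rm src}=\int\|f_0-\eta\|^2\mu$ be its excess Brier score on the source. The weights of $\psi^*$ relative to $\mu$ are at most $2U$, so
$$\mathcal E(\hat f)\le4U\mathcal E_{\rm src}+2\Lambda^2\int|\hat\psi-\psi^*|^2dq.\tag{10}$$

**Corollary 2.** *Let $\theta=2\beta/d<1$ and $\psi^*\in\Psi$. Suppose that $n\ge R^{d+2\beta}$ for the value of $R$ given below.*

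*(a) If every encoder in $\Psi$ has weights bounded by $U$, then $R=\lceil(m(1+B/H))^{1/d}\rceil$ gives*
$$\mathbb E\,\mathcal E(\hat f)\le4U\,\mathbb E\,\mathcal E_{\rm src}+C\Lambda^2U\log^2m\cdot\Big(\frac Hm\Big)^{1-\theta}(H+B)^\theta.$$

*(b) If only $\psi^*$ has weights bounded by $U$, then $R=\lfloor(cm/\log m)^{1/d}\rfloor$ gives*
$$\mathbb E\,\mathcal E(\hat f)\le4U\,\mathbb E\,\mathcal E_{\rm src}+C\Lambda^2U\log^2m\cdot\frac{H+B}{m^{1-\theta}}.$$

*Proof.* If $m$ is bounded by a constant, or if $B>m^{1/\theta}$, then both bounds follow from (10) for any $\hat\psi$. Otherwise, $L\asymp\log m$ and the assumptions of Section 4.1 hold. Substitute $R$ and $\tau=0$ into Theorem 1, and apply (10). ∎

**Neural encoders.** Suppose that a class is Lipschitz in $P$ bounded parameters, uniformly over inputs. Taking $\Psi$ to be a net of precision $m^{-C}$ makes $\tau$ negligible and gives $H=O(P\log m)$. Part (b) thus applies to any such architecture, including those that can collapse their inputs.

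**Equal sample sizes.** If $n=m$ and $B=O(H)$, then $R=\lfloor n^{1/(d+2\beta)}\rfloor$ gives encoding error $\tilde O(UHn^{-(d-2\beta)/(d+2\beta)})$ in either case. For a fixed architecture and $\beta<d^2/(2d+8)$, this is of smaller order than $n^{-2/(d+2)}$, the minimax rate for learning a Lipschitz $\eta$ from labeled data. In this regime, the absence of both overlap and target labels costs nothing in the rate.

## 6 Lower Bound

We show that Corollary 2(a) is optimal up to logarithmic factors, even for a learner who knows $\mu$ and $\eta$. We construct weights that mask the source density at all scales above a given resolution.

**Blocks.** Let $\mathcal X=\mathbb T^d$ and $\Delta=(\frac12,0,\dots,0)$. There are two labels, and the first has probability $\eta_1(z)=(1+\cos2\pi z_1)/2$.

Choose disjoint cubes $Q_1,\dots,Q_H$ of side $h$ and volume $v=h^d$ inside $\{|z_1|\le\frac16\}$. This is possible whenever $Hv\le c$. For $\omega\in\{0,1\}^H$, let $\psi_\omega(x)=x+\omega_i\Delta$ on $Q_i$, and $\psi_\omega(x)=x$ elsewhere. On each block,
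$$\eta_1(x)-\eta_1(x+\Delta)\ge\tfrac12.\tag{11}$$
We draw $\omega$ uniformly, independently of $\mu$, and set $\psi^*=\psi_\omega$. We take $q_0\propto e^W$, for a mask $W$ that vanishes outside the blocks.

Let $g=\log\mu(\cdot+\Delta)-\log\mu$. The unnormalized target density on $Q_i$ is then $e^{W+\omega_ig}\mu$, so the mask must hide $g$.

**Smoothness.** Let $\alpha<\beta$ be a positive non-integer, and let $G_j$ be the part of $G$ with $2^j\le|k|<2^{j+1}$. The grid argument for (2) gives $\mathbb E_\gamma\|G_j\|_\infty\le C\sqrt{j+1}\,2^{-j\beta}$. The derivative inequality gives $\|G_j\|_{C^\alpha}\le C2^{j\alpha}\|G_j\|_\infty$. Summing over $j$,
$$\mathbb E_\gamma\|G\|_{C^\alpha}\le C(\beta-\alpha)^{-3/2}.$$
By Markov's inequality and the chain rule, with $\Pi$-probability at least $\frac12$,
$$\|g\|_{C^\alpha}\le K:=C\big(1+(\beta-\alpha)^{-3/2}\big)^{\lceil\alpha\rceil}.$$
We call such a $\mu$ *good*. Below, $\alpha$ is bounded away from zero, and we choose $h$ so that $Kh^{\min\{1,\alpha\}}\le c$.

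**Masks.** Fix a block and a depth $J\ge0$. For $j\le J$, split the block into $2^{jd}$ cubes of side $h_j=h2^{-j}$. On each such cube, with center $x_0$, consider the monomials $((x-x_0)/h_j)^\iota$ of degree less than $\alpha$, extended by zero.

Multiply the monomials at level $j\ge1$ by $\tau_j=j^{-2}$, and those at level $0$ by a large constant $\tau_0$. Let $W_\zeta$ be the linear combination of all these functions with coefficient vector $\zeta$.

If every coefficient lies in $[-1,1]$, then $\|W_\zeta\|_\infty\le C$. Consequently, the density of $q$ is bounded above and below by constants, and every $\psi_\omega$ has weights bounded by a constant $U_0$.

Let $\mathcal T_jg$ be the piecewise Taylor polynomial of $g$, of degree $\lfloor\alpha\rfloor$, at the centers of the level-$j$ cubes. For good $\mu$,
$$\|g-\mathcal T_jg\|_\infty\le CKh_j^\alpha.\tag{12}$$
By equivalence of norms on polynomials, $\mathcal T_jg-\mathcal T_{j-1}g$ has monomial coefficients at most $CKh_j^\alpha$. The coefficients of $\mathcal T_0g$ are at most $2$.

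Telescoping gives $\mathcal T_Jg=W_u$ for a vector $u$ with $\|u\|_\infty\le\frac12$ and
$$\|u\|_2^2\le\frac C{\tau_0^2}+CK^2\,v\sum_{j=1}^Jj^4h_j^{2\alpha-d}.\tag{13}$$
Set $\varepsilon_0=1/128$, and fix $\tau_0$ so that the first term is at most $\varepsilon_0/2$.

**Coefficients.** Let $\chi$ be the product distribution whose coordinates have density $\cos^2(\pi\zeta/2)$ on $[-1,1]$. The square root of this density has a weak derivative with squared $L^2$ norm $\pi^2/4$. Hence a translation by $u_l$ has Hellinger affinity at least $1-\pi^2u_l^2/8\ge e^{-2u_l^2}$ when $|u_l|\le\frac12$. Multiplying over coordinates,
$$\mathcal A:=\int\sqrt{\chi(\zeta)\chi(\zeta-u)}\,d\zeta\ge e^{-2\|u\|_2^2}.$$

Suppose that, for good $\mu$, every block satisfies
$$\|u\|_2^2\le\varepsilon_0(1+B/H).\tag{14}$$
Given $(\mu,\omega)$, we draw the coefficients of different blocks independently, as follows. If $\mu$ is not good, we draw them from $\chi$. Otherwise, there are two cases.

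- If $B<H$, we draw $\zeta\sim\chi$, so that $I(\mathsf s;\mu)=0$. The laws of $\zeta$ and $\zeta+u$ have total variation distance at most $\sqrt{1-\mathcal A^2}\le\frac14$.
- If $B\ge H$, we draw $\zeta$ from the density $\sqrt{\chi(\zeta)\chi(\zeta-u)}/\mathcal A$ when $\omega_i=0$, and from $\sqrt{\chi(\zeta+u)\chi(\zeta)}/\mathcal A$ when $\omega_i=1$. Then $\zeta+\omega_iu$ has the same law for both values of $\omega_i$.

In the second case, either density $\chi'$ is supported inside the support of $\chi$, and
$$\mathrm{KL}(\chi'\|\chi)\le\log\int\chi'^2/\chi\le\log\mathcal A^{-2}\le4\|u\|_2^2.$$
The shift is a function of $\omega$ and the coefficients. Comparing their conditional law given $\mu$ with the fixed law $\mathrm{Unif}\otimes\chi^{\otimes H}$ therefore gives $I(\mathsf s;\mu)\le4H\varepsilon_0(1+B/H)\le B$.

**Testing one block.** Fix a good $\mu$, and fix the bits and coefficients of all blocks except $Q_i$. In both cases above, we can couple $\omega_i=0$ and $\omega_i=1$ so that $\zeta+\omega_iu$ agrees with probability at least $\frac34$.

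On this event, the unnormalized target densities agree outside $Q_i$. On $Q_i$, their ratio is $e^{g-\mathcal T_Jg}$. By (12), the normalized densities have squared Hellinger distance at most $CvK^2h_J^{2\alpha}$. Thus, if
$$mvK^2h_J^{2\alpha}\le c,\tag{15}$$
then the two laws of the target sample have total variation distance at most $\frac12$. Every estimate of $\omega_i$ is then wrong with probability at least $\frac14$.

A forecaster $\hat f$ gives such an estimate: choose whichever of $\eta_1$ and $\eta_1(\cdot+\Delta)$ is closer to $\hat f_1$ in $L^2(Q_i)$. By (11), a wrong choice implies squared error at least $v/16$ on $Q_i$. Summing over blocks as in Assouad's lemma, and averaging over $\mu$, gives
$$\mathbb E\,\mathcal E(\hat f)\ge cHv.\tag{16}$$

**Parameters for $\beta<d/2$.** By decreasing $H$ and $B$ if necessary, we may assume that $H\le m$ and $B\le m^{1/\theta}$. This leaves the minimum in Theorem 3 unchanged. Set
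$$\alpha=\beta-\frac c{\log m},\qquad\ell=\big(m(1+B/H)\big)^{-1/d},\qquad v=\frac1\Xi\min\Big\{\frac1H,\ \frac{\ell^{-2\beta}}m\Big\},$$
where $c$ is small enough that $\alpha\ge(\lceil\beta\rceil-1+\beta)/2$. Let $J\ge0$ be least such that $h_J\le\ell$. Then $J\le C\log m$, $K\le C(\log m)^C$, and $\ell^{2\alpha-2\beta}\le C$.

The left side of (15) is at most $CK^2/\Xi$. The sum in (13) is empty if $J=0$. Otherwise $h_J>\ell/2$, and the second term of (13) is at most
$$CK^2J^4v\,\ell^{2\alpha-d}\le CK^2J^4(1+B/H)/\Xi.$$
Also, $Hv\le1/\Xi$ and $h\le\Xi^{-1/d}$. All of our conditions therefore hold with $\Xi=C(\log m)^C$ for a large enough $C$. Finally, $H\ell^{-2\beta}/m=(H/m)^{1-\theta}(H+B)^\theta$, so (16) is the desired bound.

**Parameters for $\beta>d/2$.** Take $H=1$, $B=0$, $J=\infty$, and a fixed non-integer $\alpha\in(d/2,\beta)$. The second term of (13) is at most $CK^2h^{2\alpha}$, so (14) holds for a small constant $h$. The affinity bound extends to the countable product, and now $W_u=g$ exactly.

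For good $\mu$, the two target *distributions* thus coincide with probability at least $\frac34$ under the coupling. Hence (16) holds even if $q$ is known.

Moreover, let $f$ be the source Bayes classifier, which predicts the first label on $Q_1$. On the coupling event, its target accuracies under the two encoders differ by at least $q(Q_1)/2\ge c$, by (11). The ECE is at least the difference between mean confidence and accuracy, so no confidence function is calibrated under both.

We have proved the following.

**Theorem 3.** *There is a constant $U_0$ for which the following hold, with a fixed Lipschitz $\eta$.*

*(a) Let $\theta=2\beta/d<1$. For all integers $H\ge1$ and $m\ge3$ and every $B\ge0$, there are a class $\Psi$ with $|\Psi|\le2^H$ and a rule for choosing the shift, such that $\psi^*\in\Psi$, every encoder in $\Psi$ has weights bounded by $U_0$, and $I(\mathsf s;\mu)\le B$. Every learner given $\mu$, $\eta$ and $m$ target examples satisfies*
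$$\mathbb E\,\mathcal E(\hat f)\ge\frac c{(\log m)^C}\min\Big\{1,\ \Big(\frac Hm\Big)^{1-\theta}(H+B)^\theta\Big\}.$$

*(b) Let $\beta>d/2$. There are two encoders with weights bounded by $U_0$, and a random shift independent of $\mu$, such that every learner given $\mu$, $\eta$ and $q$ has $\mathbb E\,\mathcal E(\hat f)\ge c$. Furthermore, every recalibration of the source Bayes classifier has expected ECE at least $c$.*

When $\eta$ is known, we may take $f_0=\eta$ in Corollary 2. Together, Corollary 2(a) and Theorem 3(a) then give the minimax rate stated in the abstract, for every fixed $U\ge U_0$. When $B=O(H)$, Corollary 2(b) attains the same rate without any restriction on the candidate encoders.

## 7 Conclusion

We have shown that an unknown encoder can be separated from unknown importance weights, and have determined the optimal number of target examples for doing so, up to logarithmic factors. The answer is governed by the roughness of the source features, the size of the encoder class, and the information that the shift carries about the source.

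Our results concern a random-density model, and the constants depend on $d$. The lower bound is for the worst class of a given size. We have not determined the optimal dependence on the source sample size, the rate for collapsing encoders when $B\gg H$, or the behavior at $\beta=d/2$. Maximizing (1) efficiently for neural encoders also remains open.
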